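# MINARES and MINRES: Worst-Case Lag on Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric and possibly singular $A$, MINRES minimizes $\|r_k\|$ and MINARES minimizes $\|Ar_k\|$ over the same Krylov subspace. We ask how many iterations each method can lose, in exact arithmetic, when the stopping test uses the norm that the other minimizes. For every $A$ and every delay $d$, the worst ratio between one method at iteration $k+d$ and the other at iteration $k$ on consistent systems equals the value of a convex minimax problem on the spectrum. Let $h$ be the number of MINRES iterations that guarantees a threefold residual reduction on consistent systems. With a test on $\|r_k\|$, MINARES loses at most $2h-1$ iterations, whatever the right-hand side, tolerance and condition number. For each $h$, some positive definite matrix attains this bound. With a test on $\|Ar_k\|$, MINRES can lose arbitrarily many iterations even when $h\le2$. Over matrices with condition number at most $\kappa$, its largest loss is asymptotic to $\frac38\sqrt\kappa\ln\kappa$ in the semidefinite case and $\frac12\kappa\ln\kappa$ in general. The corresponding losses of MINARES are below $\sqrt\kappa$ and $\kappa+1$.

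## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric and nonzero, and consider $Ax\approx b$. Two methods choose $x_k$ in the Krylov subspace $\mathcal K_k(A,b)$ by making the residual $r_k=b-Ax_k$ small:

$$
\begin{aligned}
&\text{MINRES [12]:}&&\text{minimize }\|r_k\|,\\
&\text{MINARES [10]:}&&\text{minimize }\|Ar_k\|.
\end{aligned}
$$

Either method may be stopped by either of the tests $\|r_k\|\le\epsilon$ and $\|Ar_k\|\le\epsilon$. Each method wins under its own test.

Montoison, Orban, and Saunders [10], who introduced MINARES, observed that the two wins are very unequal. In their experiments MINARES trails only slightly under the first test, while MINRES trails badly under the second. Fong and Saunders [4] saw the same pattern for LSMR and LSQR [13]. We ask how large the two losses can be, and whether the imbalance is a theorem.

Let $\Delta_r(A)$ be the largest number of extra iterations that MINARES needs to first satisfy $\|r_k\|\le\epsilon$, over all $b$ and all attainable $\epsilon$. Let $\Delta_{Ar}(A)$ be the same quantity for MINRES and the test $\|Ar_k\|\le\epsilon$. Let $h$ be the least number of iterations in which MINRES reduces the residual threefold for every $b\in\operatorname{range}(A)$. We prove the following.

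| Matrices | $\Delta_r$ (loss of MINARES) | $\Delta_{Ar}$ (loss of MINRES) |
|---|---|---|
| symmetric, given $h$ | at most $2h-1$, attained | unbounded, even for $h\le 2$ |
| semidefinite, condition number $\le\kappa$ | below $\sqrt\kappa$ | worst case $\frac38\sqrt\kappa\ln\kappa+O(\sqrt\kappa)$ |
| symmetric, condition number $\le\kappa$ | below $\kappa+1$ | worst case $\frac12\kappa\ln\kappa+O(\kappa)$ |

Thus the loss of MINARES is additive, and it does not grow as the tolerance is tightened. We also give an exact formula for the worst ratio between the two methods after any delay (Theorem 4.1), which determines $\Delta_r(A)$ for every semidefinite $A$.

The closest earlier results compare two iterates with the same index, and their constants grow with $\kappa$. Equivalence of norms bounds both ratios by $\kappa$; see Matalon and Spillane [9], who also show that convergence curves in two unrelated norms can be prescribed almost arbitrarily. Amsel et al. [1] prove near-optimality of Lanczos approximations with factors that are powers of $\kappa$. Chen and Persson [2] obtain optimal factors. In particular, they show that the Euclidean error of CG is within $\frac12(\kappa^{1/2}+\kappa^{-1/2})$ of the best in the Krylov subspace, and that this cannot be improved. That Kantorovich constant is the zero-delay case of our formula for CG. Our contribution concerns positive delays, where the constant depends on the whole spectrum and falls to $1$ or below within $2h-1$ iterations.

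### 1.1. Notation

Arithmetic is exact, $x_0=0$, and iterations are counted by the index $k$ of $\mathcal K_k(A,b)$. SPD means symmetric positive definite, and semidefinite means positive semidefinite. The residuals of MINRES and MINARES are $r_k^M$ and $r_k^A$. After termination they are held at the least-squares residual $r^\star$.

The set $\Lambda$ consists of the $N$ distinct nonzero eigenvalues of $A$. We write $\sigma=\min_\Lambda|\lambda|$, $\kappa=\|A\|/\sigma$ and $\|f\|_\Lambda=\max_\Lambda|f|$. The real polynomials of degree at most $k$ with $p(0)=1$ form $\mathcal P_k$, and

$$
\mu_k=\min_{p\in\mathcal P_k}\|p\|_\Lambda,\qquad h=\min\{k:\mu_k\le\tfrac13\}.
$$

This agrees with the description of $h$ above, because $\mu_k$ is the worst relative MINRES residual on consistent systems [5, 6]. The Chebyshev polynomial of degree $j$ is $T_j$. Proofs are collected in Appendix A.

## 2. Applications

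### 2.1. Least-squares problems

For a rectangular $B$, LSQR and LSMR minimize $\|r_k\|$ and $\|B^Tr_k\|$ over the same subspace. The bound for MINARES carries over to LSMR.

**Corollary 2.1.** *Let $B\ne0$, and let $h$ be defined by $A=BB^T$. For all $b$ and $k\ge0$,*
$$\|r^{\rm LSMR}_{k+2h-1}\|\le\|r^{\rm LSQR}_k\|.$$

### 2.2. Euclidean errors

MINRES and CG do not minimize the Euclidean error. After a fixed delay, however, they match the best approximation from the Krylov subspace, with constant $1$.

**Corollary 2.2.** *Let $A$ be symmetric and nonsingular, and let $x^\star=A^{-1}b$. For all $k\ge0$, the MINRES iterates satisfy*
$$\|x^\star-x_{k+2h-1}\|\le\min_{x\in\mathcal K_k(A,b)}\|x^\star-x\|.$$
*If $A$ is SPD, so do the CG iterates.*

## 3. Symmetric systems

The residuals available at iteration $k$ are the vectors $p(A)b$ with $p\in\mathcal P_k$. Write $b=\hat b+r^\star$ with $\hat b\in\operatorname{range}(A)$. Then $p(A)b=p(A)\hat b+r^\star$, and the sum is orthogonal. Hence both methods run on $b$ as they do on $\hat b$: the vector $Ar_k$ is unchanged and $\|r_k\|^2$ is increased by $\|r^\star\|^2$. To study $\Delta_r$ and $\Delta_{Ar}$, we may therefore take $b\in\operatorname{range}(A)$ and restrict $A$ to its range. We do so from now on.

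For $d\ge0$, the *lags* $L_d$ and $L_d'$ are the least constants such that

$$
\|r^A_{k+d}\|\le L_d\,\|r^M_k\|,\qquad \|Ar^M_{k+d}\|\le L'_d\,\|Ar^A_k\|
\tag{3.1}
$$

for all such $b$ and all $k\ge0$. If $L_d\le1$ then $\Delta_r\le d$, and if $L'_d\le1$ then $\Delta_{Ar}\le d$.

For SPD matrices, $\|r_k^A\|$ is nonincreasing in $k$ [10, section 6]. So if $A$ is semidefinite and $\|r^A_{k+d}\|>\|r^M_k\|$, the tolerance $\epsilon=\|r_k^M\|$ costs MINARES more than $d$ extra iterations. It follows that

$$
\Delta_r=\min\{d:L_d\le1\}\quad\text{for semidefinite }A.
\tag{3.2}
$$

Multiplying residual polynomials gives $\|r^M_{k+m}\|\le\mu_m\|r^M_k\|$ and $\|Ar^A_{k+m}\|\le\mu_m\|Ar^A_k\|$. Therefore

$$
L_{d+m}\le\mu_mL_d,\qquad L'_{d+m}\le\mu_mL'_d.
\tag{3.3}
$$

If $p\in\mathcal P_m$ and $\|p\|_\Lambda\le\gamma$ with $0<\gamma<1$, the polynomial $T_j(p/\gamma)/T_j(1/\gamma)$ shows that

$$
\mu_{jm}\le1/T_j(1/\gamma).
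\tag{3.4}
$$

Finally, every $q\in\mathcal P_d$ satisfies $\sigma\|r^A_{k+d}\|\le\|Ar^A_{k+d}\|\le\|Aq(A)r_k^M\|$. Thus

$$
L_d\le Z_d:=\min_{q\in\mathcal P_d}\|\lambda q\|_\Lambda/\sigma,\qquad\text{and}\qquad Z_{d+m}\le\mu_mZ_d.
\tag{3.5}
$$

## 4. Derivation of the lags

### 4.1. A minimax formula

Both lags are instances of one problem. Let $w$ be a positive function on $\Lambda$, and let $W=w(A)$. Among the vectors $z=p(A)b$ with $p\in\mathcal P_k$, let $u_k$ minimize $\|z\|$ and let $v_k$ minimize $\|Wz\|$.

**Theorem 4.1.** *The least constant $L$ such that $\|v_{k+d}\|\le L\|u_k\|$ for all $b\in\operatorname{range}(A)$ and $k\ge0$ is*

$$
\inf_{q\in\mathcal P_d,\ t>0}\ \max_{\lambda\in\Lambda}\ \frac12\left(\frac{t}{w(\lambda)^2}+\frac{w(\lambda)^2q(\lambda)^2}{t}\right).
\tag{4.1}
$$

*The infimum is attained if $d<N$, and it is zero otherwise. The choice $w=|\lambda|$ gives $L_d$, and $w=1/|\lambda|$ gives $L_d'$.*

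The objective is convex in $(q,t)$. For $d=0$ we find $L_0=L'_0=\frac12(\kappa+\kappa^{-1})$, so a comparison at the same iteration cannot distinguish the two methods. The difference appears only with a delay.

The lower bound in Theorem 4.1 uses the next-to-last Krylov step, which Liesen and Tichý [8] used to study worst-case GMRES. It also uses a reversal of degrees, familiar from discrete orthogonal polynomials [3].

### 4.2. Bounds without the condition number

To bound $Z_d$, we need a polynomial that remains small after multiplication by $\lambda/\sigma$. The next lemma obtains one from an ordinary residual polynomial without raising the total degree.

**Lemma 4.2.** *Let $\lambda_1\in\Lambda$ with $|\lambda_1|=\sigma$. If $p\in\mathcal P_m$ satisfies $|p(\lambda_1)|\le\gamma<1$ and $\|p\|_\Lambda\le K$, then*
$$Z_{m-1}\le2+\frac{K+\gamma}{1-\gamma}.$$

**Theorem 4.3.** *If $\mu_m<1$, then*
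$$L_{m-1}\le Z_{m-1}\le\frac2{1-\mu_m}.$$
*If in addition $A$ is semidefinite, then*
$$L_{m-1}\le\frac{1+\mu_m^2}{1-\mu_m^2}.$$

For $m=1$, the last bound is $\frac12(\kappa+\kappa^{-1})$. For larger $m$, it has the same form with $\kappa$ replaced by $(1+\mu_m)/(1-\mu_m)$. It cannot be improved even if the delay is doubled.

**Theorem 4.4.** *Let $m\ge1$, $0<\mu<1$ and $C<(1+\mu^2)/(1-\mu^2)$. Some SPD matrix of order $2m$ has $\mu_m<\mu$ and $L_{2m-2}>C$.*

### 4.3. Comparison of the two lags

**Theorem 4.5.** *For every symmetric $A$ and every $d\ge0$, we have $L_d\le2L'_d+3$.*

There is no inequality of this kind in the opposite direction. For the matrices of Theorem 5.2 below, $L_3\le1$ while $L_3'$ is unbounded.

## 5. Stopping rules

### 5.1. Stopping on $\|r_k\|$

**Theorem 5.1.**

*(a) For every symmetric $A$, every $b$ and every $k\ge0$, we have $\|r^A_{k+2h-1}\|\le\|r^M_k\|$. Hence $\Delta_r\le2h-1$.*

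*(b) For every $m\ge1$, some SPD matrix has $h=m$ and $\Delta_r=2m-1$.*

*(c) If $A$ is semidefinite, then $\Delta_r$ is the least $d$ for which some $q\in\mathcal P_d$ and $t>0$ satisfy*
$$
q(\lambda)^2+(1-t/\lambda^2)^2\le1\qquad(\lambda\in\Lambda).
\tag{5.1}
$$
*Moreover, $\Delta_r\ge h/2-1$.*

Thus $\Delta_r+1$ lies between $h/2$ and $2h$ for every semidefinite matrix, not only in the worst case.

### 5.2. Stopping on $\|Ar_k\|$

**Theorem 5.2.** *For every symmetric $A$,*
$$\Delta_{Ar}\le h\left\lceil\frac{\ln\kappa}{\ln(3+2\sqrt2)}\right\rceil.$$
*There are SPD matrices with arbitrarily large $\kappa$ for which $h\le2$, $\Delta_r\le3$ and $\Delta_{Ar}\ge\log_8\kappa-3$.*

The norm $\|Ar^M_k\|$ need not be monotonic, so a single dip below $\epsilon$ would stop MINRES. The lower bounds here and in the next theorem control every iteration and exclude such dips.

### 5.3. Dependence on the condition number

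**Theorem 5.3.** *Every semidefinite $A$ has $\Delta_r<\sqrt\kappa$, and every symmetric $A$ has $\Delta_r<\kappa+1$. As $\kappa\to\infty$, the maxima over matrices of all orders with condition number at most $\kappa$ satisfy*

$$
\max_{A\text{ semidefinite}}\Delta_{Ar}=\tfrac38\sqrt\kappa\ln\kappa+O(\sqrt\kappa),\qquad
\max_{A\text{ symmetric}}\Delta_{Ar}=\tfrac12\kappa\ln\kappa+O(\kappa).
$$

## 6. Summary

The worst-case lag between MINRES and MINARES is given exactly by (4.1), in either direction and for every delay. Under a test on $\|r_k\|$, MINARES loses at most $2h-1$ iterations, and this is sharp. Under a test on $\|Ar_k\|$, the loss of MINRES can be larger by a factor of order $\ln\kappa$. This gives a worst-case explanation of the imbalance reported in [10].

The results concern exact arithmetic and tolerances that are fixed during the run. We have not determined the best constants in the bounds on $\Delta_r$ in Theorem 5.3. For indefinite $A$, condition (5.1) is sufficient for $\Delta_r\le d$, but we do not claim that it is necessary.

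## Appendix A. Proofs

Given distinct nonzero nodes $\theta_1,\dots,\theta_m$, we write $\ell_j$ for the value at $0$ of the $j$th Lagrange polynomial. Each $\ell_j$ is nonzero, and

$$
f(0)=\sum_{j=1}^m\ell_jf(\theta_j)\qquad\text{whenever }\deg f\le m-1.
\tag{A.1}
$$

### Proof of Theorem 4.1

Let $F(\lambda;q,t)$ be the expression maximized in (4.1).

If $d\ge N$, then $v_{k+d}=0$, and $q$ can vanish on $\Lambda$, so both quantities are zero. Assume $d<N$. The function $\max_\Lambda F$ tends to infinity as $t\to\infty$. It also does so as $t\to0$, because $\mu_d>0$, and as $q\to\infty$ with $t$ bounded. The infimum is therefore attained.

*Upper bound.* Let $v=v_{k+d}\ne0$ and $q\in\mathcal P_d$. The vector $q(A)u_k$ is an admissible residual at iteration $k+d$. Optimality of $v$ gives $v^TW^2(v-q(A)u_k)=0$, so
$$\|Wv\|^2\le\|W^2q(A)v\|\,\|u_k\|.$$
For every $t>0$, expanding $v$ in eigenvectors gives
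$$
\|v\|\,\|W^2q(A)v\|\le\tfrac12\left(t\|v\|^2+t^{-1}\|W^2q(A)v\|^2\right)\le\max_\Lambda F\cdot\|Wv\|^2.
$$
Together these imply $\|v\|\le\max_\Lambda F\cdot\|u_k\|$.

*Lower bound.* Choosing one eigenvector for each eigenvalue, we may assume $A=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Let $\pi$ be a probability vector with positive entries. Take the eigenvalues as nodes in (A.1), and set
$$c_i=w(\lambda_i)\sqrt{\pi_i},\qquad b_i=\ell_i/c_i.$$
Then $c^Tf(A)b=f(0)$ whenever $\deg f\le N-1$. For $0\le j\le N-1$, it follows that

$$
\{p(A)b:p\in\mathcal P_{N-1-j}\}=\{z:\ c^Tf(A)z=f(0)\text{ whenever }\deg f\le j\}.
\tag{A.2}
$$

Indeed, the left side is contained in the right. Both are affine spaces of dimension $N-1-j$, because $b$ and $c$ have no zero entries.

For $j=0$, the space (A.2) is the hyperplane $c^Tz=1$. Since $\|W^{-1}c\|=1$, we obtain $v_{N-1}=W^{-2}c$.

Now take $j=d$ and $k=N-1-d$. The shortest vector in (A.2) has the form $u_k=g(A)c$ with $\deg g\le d$, and $\|u_k\|^2=c^Tg(A)u_k=g(0)$. Hence $q=g/g(0)$ lies in $\mathcal P_d$ and satisfies $\|q(A)c\|=1/\|u_k\|$. Therefore

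$$
\frac{\|v_{k+d}\|}{\|u_k\|}\ge\|W^{-2}c\|\min_{q\in\mathcal P_d}\|q(A)c\|
=\inf_{q,t}\sum_i\pi_iF(\lambda_i;q,t)=:G(\pi).
$$

The sum is continuous, linear in $\pi$ and convex in $(q,t)$. The probability simplex is compact and convex, so Sion's minimax theorem [14] shows that the supremum of $G$ over the simplex equals (4.1). Since $F\ge0$, we have $G((1-\delta)\pi+\delta\pi')\ge(1-\delta)G(\pi)$ for $0<\delta<1$. The supremum is thus unchanged when $\pi$ is restricted to positive vectors.

For $w=|\lambda|$, we have $u_k=r_k^M$ and $v_k=r_k^A$. For $w=1/|\lambda|$ and right-hand side $Ab$, we have $u_k=Ar_k^A$ and $v_k=Ar_k^M$. ∎

We will use the following restatement. With $z=t/w(\lambda)^2$,

$$
F(\lambda;q,t)\le C\iff q(\lambda)^2\le z(2C-z).
\tag{A.3}
$$

### Proof of Lemma 4.2

Note that $m\ge1$, since $p$ is not constant. Dividing $A$ by $\lambda_1$, we may assume $\lambda_1=\sigma=1$. If $m>N$ then $Z_{m-1}=0$, so assume $m\le N$. Let $Z$ be the claimed bound.

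For $\lambda\in\Lambda$, the sets $\{q\in\mathcal P_{m-1}:|\lambda q(\lambda)|\le Z\}$ are convex subsets of an affine space of dimension $m-1$. By Helly's theorem, it suffices to show that any $m$ of them intersect.

Fix distinct $\theta_1,\dots,\theta_m\in\Lambda$, and put
$$t_j=1/\theta_j,\qquad\tau=\max_j|t_j|,\qquad\eta=\sum_j|\ell_jt_j|.$$
Let $q$ be the polynomial of degree at most $m-1$ with $q(\theta_j)=\operatorname{sign}(\ell_j)|t_j|/\eta$. By (A.1), $q(0)=1$, and $|\theta_jq(\theta_j)|=1/\eta$ for every $j$. It remains to show $1/\eta\le Z$. This is clear if $\eta\ge\frac12$, so assume $\eta<\frac12$.

Lagrange interpolation of the constant $1$ gives
$$\prod_j\frac1{1-t_j\lambda}=\sum_j\frac{\ell_j}{1-t_j\lambda}.$$
Comparing coefficients of $\lambda^2$, we find
$$
\tau\eta\ge\sum_j\ell_jt_j^2=\tfrac12\Big(\sum_jt_j\Big)^2+\tfrac12\sum_jt_j^2\ge\tfrac12\tau^2.
$$
(The last step is the degree-two case of Hunter's inequality [7].) Thus $\tau\le2\eta<1$, and in particular no node equals $1$.

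Apply (A.1) to $f(\lambda)=(p(\lambda)-p(1))/(\lambda-1)$:
$$
p(1)-1=\sum_j\ell_jt_j\,\frac{p(\theta_j)-p(1)}{1-t_j}.
$$
Taking absolute values gives $1-\gamma\le\eta(K+\gamma)/(1-2\eta)$, which is $1/\eta\le Z$. ∎

### Proof of Theorem 4.3

Write $\mu=\mu_m$. The first statement follows from (3.5) and Lemma 4.2 with $K=\gamma=\mu$.

Now let $A$ be semidefinite, and write an optimal polynomial as $p=\prod_{j=1}^m(1-t_j\lambda)$ with complex $t_j$. Replacing $t_j$ by its nearest point in $[1/\|A\|,1/\sigma]$ does not increase $|1-t_j\lambda|$ on $\Lambda$. We may thus assume that every $t_j$ is positive. Put $s=\sum_jt_j$.

We claim that $p(\lambda)\ge1-s\lambda$ on $\Lambda$. There are three cases.

- If every $t_j\lambda\le1$, this is the Weierstrass product inequality.
- If $s\lambda\ge2$, it follows from $|p(\lambda)|<1$.
- Otherwise exactly one factor $1-t_j\lambda$ is negative and the others lie in $[0,1]$. Then $p(\lambda)\ge1-t_j\lambda\ge1-s\lambda$.

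So $\psi=1-p$ satisfies $1-\mu\le\psi\le1+\mu$ and $\psi\le s\lambda$ on $\Lambda$. In (4.1) with $w=\lambda$, take $q=\psi/(s\lambda)\in\mathcal P_{m-1}$ and $t=(1-\mu^2)/s^2$. Then $F\le\frac12(y^{-1}+y)$, where
$$y=\frac{\psi^2}{1-\mu^2}\in\left[\frac{1-\mu}{1+\mu},\frac{1+\mu}{1-\mu}\right].$$
Hence $F\le(1+\mu^2)/(1-\mu^2)$. ∎

### Proof of Theorem 4.4

We may assume $C\ge1$. We construct, by induction on $m$, a suitable spectrum $\Lambda_m$ of $2m$ points whose smallest point is $1$.

For $m=1$, take $\{1,\kappa\}$ with $\kappa$ slightly below $(1+\mu)/(1-\mu)$. Then $\mu_1=(\kappa-1)/(\kappa+1)<\mu$ and $L_0=\frac12(\kappa+\kappa^{-1})>C$.

Given $\Lambda_m$, choose $p\in\mathcal P_m$ with $\|p\|_{\Lambda_m}<\mu$. For large $R$, let
$$\Lambda(R)=\Lambda_m\cup\{R,\ R+R^{1/2-m}\}.$$
The polynomial $p(\lambda)(1-\lambda/R)$ has modulus below $\mu$ on $\Lambda_m$. It vanishes at $R$ and is $O(R^{-1/2})$ at the other new point. So $\Lambda(R)$ has $\mu_{m+1}<\mu$ for all large $R$.

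Suppose that $\Lambda(R)$ has $L_{2m}\le C$ along a sequence $R\to\infty$. By Theorem 4.1 and (A.3), there are $q_R\in\mathcal P_{2m}$ and $t_R>0$ with
$$
q_R(\lambda)^2\le\frac{t_R}{\lambda^2}\left(2C-\frac{t_R}{\lambda^2}\right)\qquad(\lambda\in\Lambda(R)).
\tag{A.4}
$$
Taking $\lambda=1$ gives $t_R\le2C$, and therefore $|q_R(\lambda)|\le2C/\lambda$ on $\Lambda(R)$. In particular, $q_R$ is bounded at the $2m+1$ fixed points of $\Lambda_m\cup\{0\}$, so its coefficients are bounded. Passing to a subsequence, let $q_R\to q$ and $t_R\to t$.

Let $a_R$ and $a'_R$ be the coefficients of $\lambda^{2m}$ and $\lambda^{2m-1}$ in $q_R$. Dividing $q_R(R)=O(1/R)$ by $R^{2m-1}$ gives
$$Ra_R+a_R'\to0.$$
In particular, $Ra_R$ is bounded. By the mean value theorem, $q_R'(\xi)=O(R^{m-3/2})$ at some $\xi$ between the two new points. Dividing by $\xi^{2m-2}$ and using $\xi/R\to1$ gives
$$2mRa_R+(2m-1)a'_R\to0.$$
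These two limits force $Ra_R\to0$ and $a'_R\to0$, so $q\in\mathcal P_{2m-2}$.

The pair $(q,t)$ satisfies (A.4) on $\Lambda_m$. Also $t>0$, since otherwise $q$ would have $2m$ zeros. Thus $\Lambda_m$ has $L_{2m-2}\le C$, a contradiction. We may therefore take $\Lambda_{m+1}=\Lambda(R)$ for large $R$. ∎

### Proof of Theorem 4.5

If $d\ge N$ then $L_d=0$. Otherwise let $K=L'_d$. By Theorem 4.1 and (A.3), there are $q\in\mathcal P_d$ and $t>0$ with $q^2\le z(2K-z)$ on $\Lambda$, where $z=t\lambda^2$. Hence $\|q\|_\Lambda\le K$ and $t\|A\|^2\le2K$. At an eigenvalue $\lambda_1$ of modulus $\sigma$, this gives $|q(\lambda_1)|\le2K/\kappa$.

If $\kappa\ge4K$, Lemma 4.2 applies with $\gamma=\frac12$, and $L_d\le Z_d\le Z_{d-1}\le2K+3$. If $\kappa<4K$, then $L_d\le L_0\le\frac12(\kappa+1)<2K+\frac12$. ∎

### Proof of Theorem 5.1

(a) Theorem 4.3 gives $Z_{h-1}\le3$. By (3.5),
$$L_{2h-1}\le Z_{2h-1}\le\mu_hZ_{h-1}\le1.\tag{A.5}$$
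Section 3 extends the resulting inequality to inconsistent systems.

(b) Apply Theorem 4.4 with $\mu=\frac13$ and $C=1$. The matrix has $h\le m$, and $\Delta_r\ge2m-1$ by (3.2) and (3.3). Part (a) forces equality in both.

(c) For $d<N$, Theorem 4.1 and (A.3) with $C=1$ show that $L_d\le1$ if and only if (5.1) is solvable. For $d\ge N$ both statements hold: take $q=0$ on $\Lambda$ and $t=\sigma^2$. The characterization now follows from (3.2).

Let $(q,t)$ solve (5.1) with $d=\Delta_r$, and put $a=\sqrt{t/2}$. For $\lambda\in\Lambda$, condition (5.1) implies $a\le\lambda$. Writing $a/\lambda=\sin\vartheta$ with $0<\vartheta\le\pi/2$, it reads $|q(\lambda)|\le\sin2\vartheta$. Then $p=q\cdot(1-\lambda/(3a))\in\mathcal P_{d+1}$ satisfies
$$|p(\lambda)|\le2\cos\vartheta\,\big|\sin\vartheta-\tfrac13\big|\le\tfrac23.$$
The last inequality is immediate if $\sin\vartheta\le\frac13$. Otherwise it follows from $\sin\vartheta-\frac13\le\frac23\sin\vartheta$. By (3.4), $\mu_{2d+2}\le1/T_2(\frac32)=\frac27$, so $h\le2d+2$. ∎

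### Proof of Corollaries 2.1 and 2.2

Use the notation of section 4.1 with $w=|\lambda|^s$ and $0<s\le1$. For $q\in\mathcal P_d$,
$$\sigma^s\|v_{k+d}\|\le\|Wv_{k+d}\|\le\|Wq(A)u_k\|.$$
Since $(|\lambda|/\sigma)^s\le|\lambda|/\sigma$ on $\Lambda$, we get $\|v_{k+d}\|\le Z_d\|u_k\|$. By (A.5), $\|v_{k+2h-1}\|\le\|u_k\|$.

For Corollary 2.1, the admissible residuals are $p(BB^T)b$ with $p\in\mathcal P_k$. After $r^\star$ is removed, LSQR gives $u_k$ and LSMR gives $v_k$, with $s=\frac12$.

For Corollary 2.2, the admissible errors are $p(A)x^\star$ with $p\in\mathcal P_k$. With $x^\star$ in place of $b$, the smallest error is $u_k$. The error of MINRES is $v_k$ with $s=1$, and that of CG is $v_k$ with $s=\frac12$. ∎

### Tridiagonal examples

The remaining lower bounds use explicit residuals.

**Lemma A.1.** *Let $A=(a_{ij})$ be nonsingular, symmetric and tridiagonal of order $n$, with nonzero off-diagonal entries. Let $b=A^{-1}e_1$, where $e_j$ is the $j$th coordinate vector. For $1\le k<n$,*
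$$
\|Ar_k^M\|=|a_{k,k+1}|\,(b_k^2+b_{k+1}^2)^{1/2},\qquad\|Ar_k^A\|=1/\|y\|,
$$
*where $y=(1,y_2,\dots,y_{k+1},0,\dots,0)^T$ satisfies the first $k$ equations of $Ay=0$.*

*Proof.* We have $A\mathcal K_k(A,b)=\mathcal K_k(A,e_1)=\operatorname{span}\{e_1,\dots,e_k\}$. So $r_k^M$ is $b$ with its first $k$ entries set to zero, and $Ab=e_1$ gives
$$Ar_k^M=a_{k,k+1}(b_{k+1}e_k-b_ke_{k+1}).$$
Next, $\|Ar_k^A\|$ is the distance from $e_1$ to $A\operatorname{span}\{e_1,\dots,e_k\}$. This space is the hyperplane in $\operatorname{span}\{e_1,\dots,e_{k+1}\}$ with normal $y$, so the distance is $1/\|y\|$. ∎

### Proof of Theorem 5.2

Let $j=\lceil\ln\kappa/\ln(3+2\sqrt2)\rceil$. Then
$$T_j(3)=\cosh\big(j\ln(3+2\sqrt2)\big)\ge\cosh(\ln\kappa)=L_0'.$$
By (3.3) and (3.4), $L'_{jh}\le1$, which proves the upper bound.

For the examples, let $\beta\ge3$ and $n\ge4+\log_8\beta^2$. Let $S$ be the tridiagonal matrix of order $n$ with zero diagonal and unit off-diagonals, and set
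$$A=\operatorname{diag}(8,\beta^2,8,\beta^2,\dots)-\beta S.$$
Direct multiplication gives $(A-8I)(A-\beta^2I)=\beta^2S^2$. Since $\|S\|\le2$, every eigenvalue of $A$ satisfies
$$4\beta^2\le\lambda(\beta^2+8-\lambda)\le8\beta^2.$$
Hence $2<\lambda<\beta^2+8$, so $A$ is SPD with $\kappa\le\beta^2$. Its diagonal shows that $\kappa\ge\beta^2/8$. The polynomial $1-\lambda(\beta^2+8-\lambda)/(6\beta^2)$ shows that $\mu_2\le\frac13$. Thus $h\le2$, and $\Delta_r\le3$ by Theorem 5.1.

An SPD matrix with nonpositive off-diagonal entries has a nonnegative inverse, so $b=A^{-1}e_1\ge0$. The rows of $Ab=e_1$ then give
$$b_1\ge\tfrac18,\qquad b_{2i}\ge b_{2i-1}/\beta,\qquad b_{2i+1}\ge\beta b_{2i}/8.$$
Therefore $b_{2i+1}\ge8^{-i-1}$, and Lemma A.1 yields
$$\|Ar_k^M\|\ge\beta\,8^{-1-k/2}\qquad(1\le k<n).$$

Take $\epsilon=\frac13$. Since $\|Ar_0\|=1$ and $\mu_2\le\frac13$, MINARES stops by iteration $2$. MINRES cannot stop before iteration $\log_8(9\beta^2)-2$. Thus $\Delta_{Ar}\ge\log_8\beta^2-3\ge\log_8\kappa-3$.

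The same estimate gives $L_3'\ge\beta\,8^{-5/2}$, while $L_3\le1$ by (A.5) and (3.3). This proves the remark after Theorem 4.5. ∎

### Proof of Theorem 5.3

For the upper bounds, scale $A$ so that $\sigma=1$.

*Bounds on $\Delta_r$.* In the semidefinite case, let $m=\lceil\sqrt\kappa\rceil$ and
$$\lambda q(\lambda)=\frac{\kappa}{2m^2}\big(1-T_m(1-2\lambda/\kappa)\big).$$
In the general case, let $m$ be the least odd integer with $m\ge\kappa$, and let $\lambda q(\lambda)=\kappa T_m(\lambda/\kappa)/T_m'(0)$, where $|T_m'(0)|=m$. In both cases $q\in\mathcal P_{m-1}$ and $\|\lambda q\|_\Lambda\le1$. By (3.5), $\Delta_r\le m-1$.

*Upper bounds on $\Delta_{Ar}$.* We use an averaging argument that is standard for gradient methods [11]. Comparing $r^M_{j+2}$ with $(I-A^2/\kappa^2)r_j^M$ gives
$$\|r^M_{j+2}\|^2\le\|r_j^M\|^2-\|Ar_j^M\|^2/\kappa^2.$$
Sum this over the $m$ indices $j=k+d,\ k+d+2,\ \dots,\ k+d+2m-2$. At least one of them satisfies
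$$
\|Ar^M_j\|\le\frac{\kappa}{\sqrt m}\|r^M_{k+d}\|\le\frac{\kappa\mu_d}{\sqrt m}\|r_k^M\|\le\frac{\kappa\mu_d}{\sqrt m}\|Ar_k^A\|,
$$
where the last step uses $\|r_k^M\|\le\|r^A_k\|\le\|Ar_k^A\|$. Hence
$$\Delta_{Ar}\le d+2m-2\qquad\text{whenever }\kappa\mu_d\le\sqrt m.$$

For semidefinite $A$, the Chebyshev bound gives $\mu_d\le2e^{-2d/\sqrt\kappa}$. Take $m=\lceil\sqrt\kappa\rceil$ and $d=\lceil\frac12\sqrt\kappa\ln(2\kappa^{3/4})\rceil$.

For general $A$, the same bound applied to $A^2$ gives $\mu_d\le2e^{-d/\kappa}$ for even $d$. Take $m=\lceil\kappa\rceil$, and let $d$ be the least even integer with $d\ge\kappa\ln(2\kappa^{1/2})$. These choices give the stated upper bounds.

*Lower bound, semidefinite case.* We use the Toeplitz matrix behind the classical lower bounds for CG, modified in its last entry. Let
$$\alpha=\frac{\kappa+1}2,\qquad\beta=\frac{\kappa-1}4,\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
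so that $\rho+\rho^{-1}=\alpha/\beta$. Let $A$ be tridiagonal with off-diagonal entries $-\beta$ and diagonal $(\alpha,\dots,\alpha,\alpha-\beta\rho)$. By Gershgorin's theorem, its spectrum lies in $[1,\kappa]$. In Lemma A.1,
$$b_j=\frac{\rho^j}{\beta},\qquad y_j=\frac{\rho^{-j}-\rho^j}{\rho^{-1}-\rho}.$$
Thus $\|Ar_j^M\|\ge\rho^j$ for $0\le j<n$. The value of $\|Ar_k^A\|$ does not depend on $n>k$, and
$$\rho^{-k}\|Ar^A_k\|\to(1-\rho^2)^{3/2}\le8\kappa^{-3/4}\qquad(k\to\infty).$$
Fix $k$ with $\epsilon:=\|Ar_k^A\|\le16\kappa^{-3/4}\rho^k$, and then take $n$ large. MINARES stops by iteration $k$. MINRES can stop at iteration $j$ only if
$$j-k\ge\frac{\ln(\kappa^{3/4}/16)}{\ln(1/\rho)}.$$
Since $\ln(1/\rho)=2\kappa^{-1/2}+O(\kappa^{-3/2})$, the right side is $\frac38\sqrt\kappa\ln\kappa+O(\sqrt\kappa)$.

*Lower bound, general case.* Now let $\alpha=(\kappa+1)/2$, $\beta=(\kappa-1)/2$ and $\rho=\beta/\alpha$. Let $A$ be tridiagonal of even order, with zero diagonal and off-diagonal entries $\alpha,\beta,\alpha,\dots,\alpha$. It is $\alpha$ times a permutation matrix plus a matrix of norm at most $\beta$, so its singular values lie in $[1,\kappa]$.

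In Lemma A.1, the nonzero entries of $b$ and $y$ are
$$b_{2i+2}=(-\rho)^i/\alpha,\qquad y_{2i+1}=(-\rho)^{-i}.$$
Thus $\|Ar_j^M\|=\rho^{\lfloor j/2\rfloor}\ge\rho^{j/2}$ for $0\le j<n$, and
$$\rho^{-i}\|Ar^A_{2i}\|\to(1-\rho^2)^{1/2}\le2\kappa^{-1/2}\qquad(i\to\infty).$$
Fix $i$ with $\epsilon:=\|Ar^A_{2i}\|\le4\kappa^{-1/2}\rho^i$, and then take $n$ large. MINARES stops by iteration $2i$. MINRES can stop at iteration $j$ only if
$$j-2i\ge\frac{2\ln(\kappa^{1/2}/4)}{\ln(1/\rho)}=\tfrac12\kappa\ln\kappa+O(\kappa).$$
∎
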